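# Short-Term Consistency Is Free: Optimal QoE Regret with Zero Switching Cost in Wireless Panoramic Scene Delivery

Claude

*Autonomous unpublished manuscript*

***Abstract*—A server that streams an interactive panoramic scene over a wireless link must learn which portion to send and at which quality. The user's quality of experience (QoE) rewards delivered quality, and penalizes both its variance and quality changes between consecutively delivered frames. Steiger, Wu, and Li modeled this as a risk-averse bandit with reward-dependent switching costs and proved an instance-dependent regret bound of $\widetilde O(\sqrt T)$. We determine the optimal regret and show that the switching cost does not affect it. Given the horizon $T$, a single index policy pays no switching cost on any sample path. It has logarithmic regret with the best possible constant whenever the best arm is unique. On every $K$-armed instance its regret is $O(\alpha_R\sqrt{KT}+\alpha_VK^{1/3}T^{2/3})$, where $\alpha_R$ and $\alpha_V$ weight quality and variance. Both bounds are matched by lower bounds that hold even when switching is free. If the horizon is unknown, a switching cost of order $\log\log T$ is necessary and sufficient for logarithmic regret. If prediction and transmission outcomes are observed separately, we obtain the optimal constant for that feedback with at most one paid switch.**

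***Index Terms*—Interactive panoramic scene delivery, mean-variance bandits, switching costs, asymptotic and minimax optimality.**

## I. Introduction

A wireless virtual reality headset relies on an edge server to deliver each frame before a hard deadline. The server does not know exactly where the user will look, so it sends a portion of the scene around the predicted viewport. A small portion may miss the viewport, while a large or lightly compressed one may be lost on the channel. The success probabilities of these choices have to be learned while the user is watching.

The user notices this learning, because trying different quality levels makes the picture fluctuate. Steiger, Wu, and Li [1] therefore proposed a QoE objective that combines cumulative quality, long-term consistency (low variance), and short-term consistency (few visible quality changes). Their main theorem assumes a unique best arm and bounds the regret of their algorithm, LOBOS, by $O(T^{1/\beta}\log T+T^{1-1/\beta})$ for a parameter $\beta\ge2$. This is $\widetilde O(\sqrt T)$ at best. They note that it falls short of the logarithmic rates known for each penalty alone, and that it gives no general instance-independent bound.

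We close both gaps with a policy that changes its decision only after a failed delivery, when a change costs nothing. Two obstacles arise. First, a poor arm that never fails would hold such a policy forever. Second, alternating between equally good arms with different mean qualities creates linear regret through the variance, so the policy must settle on one of them. Our index is optimistic early, which makes it unlikely to enter a poor arm that it cannot leave. It later favors arms that have been played often, which makes it settle.

### A. Related Work

*1) Interactive Panoramic Scene Delivery:* Chen et al. [7] and Gupta et al. [8] learn the delivery portion from separate prediction and transmission signals. Wu et al. [9] observe that the head pose reveals the prediction outcome of every portion, and find the optimal regret constant under this *hybrid feedback*. These works maximize throughput only. For the QoE objective, the best bound we know of is that of [1], which leaves the use of separate signals as an open direction.

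*2) Risk-Averse Bandits:* Sani et al. [2] introduced the mean-variance bandit. Vakili and Zhao [3] established the orders $\log T$ for instance-dependent regret and $T^{2/3}$ for worst-case regret, attained by two different policies. Zhu and Tan [4] proved asymptotic optimality of Thompson sampling in certain regimes. Chang and Tan [5] and Chang [6] obtained optimal constants for general risk functionals, with regret measured by gap-weighted play counts. In the absence of switching costs, the form of our logarithmic constant is the one that [3], [5] suggest. None of these works controls switching.

*3) Bandits with Switching Costs:* Agrawal et al. [10] attain the optimal risk-neutral constant with $o(\log T)$ switches. Jin et al. [11] show that horizon-free asymptotic optimality needs more than any constant times $\log\log T$ batches. Theorem 3 below is a counterpart for a cost that charges only some switches. Staying with an arm after a success is a classical idea, due to Robbins [12] and studied in the Bayesian setting by Berry [13]. Using failures as free switching opportunities comes from [1], where it supplements a schedule of paid switches.

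### B. Our Contributions

1) We propose the ***L**earning **O**ptimistically, **Y**ielding **A**fter **L**osses* (LOYAL) algorithm. It simultaneously has zero switching cost, regret $(c^*+o(1))\log T$ for an explicit $c^*$, and worst-case regret $O(\alpha_R\sqrt{KT}+\alpha_VK^{1/3}T^{2/3})$ with no logarithmic factor (Theorem 1).
2) We prove that no consistent policy improves $c^*$. With at least two quality levels, the worst-case bound is tight up to a factor depending only on the ratio of the lowest to the highest utility (Theorem 2).
3) LOBOS does not need the horizon. We give a horizon-free version of LOYAL that still attains $c^*$, and determine the order of the switching cost that such policies must pay (Theorem 3).
4) We find the optimal constant under hybrid feedback (Theorem 4).

Section II states the problem and Section III presents the algorithm. Section IV proves its regret guarantee. Section V gives the lower bounds and the two extensions, and Section VI concludes.

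## II. Problem Setting

### A. Portion Selection, Quality Selection, and Transmission

We use the model of [1]. There are $N$ portions and $M$ quality levels with utilities $0<q_1<\dots<q_M$. An *arm* is a pair $a=(m,n)$. We write $q_a=q_m$ and $K=MN$.

In timeslot $t$, the indicator $X_n(t)$ records whether portion $n$ covers the viewport, and $Y_a(t)$ records whether the transmission would succeed. Delivery succeeds if $Z_a(t)=X_n(t)Y_a(t)$ equals one. All outcomes are i.i.d. over time, and the means $\mu_a=\mathbf E[Z_a(t)]\in[0,1]$ are unknown. The server plays an arm $A(t)$, and the user perceives quality $G(t)=q_{A(t)}Z_{A(t)}(t)$. Until Section V-C, policies observe only $Z_{A(t)}(t)$, which is the feedback that LOBOS uses.

### B. Quality of Experience and Regret

With $\overline G=\frac1T\sum_{t\le T}G(t)$, define

$$R(T)=\mathbf E\sum_{t=1}^TG(t),\qquad V(T)=\mathbf E\sum_{t=1}^T(G(t)-\overline G)^2,$$

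$$C(T)=\mathbf E\sum_{t=2}^T\mathbb 1\{q_{A(t)}\ne q_{A(t-1)}\}\,Z_{A(t)}(t)\,Z_{A(t-1)}(t-1).$$

For weights $\alpha_R,\alpha_V>0$ and $\alpha_C\ge0$, let

$$\mathrm{QoE}(T)=\alpha_RR(T)-\alpha_VV(T)-\alpha_CC(T),\qquad \mathrm{Reg}(T)=\mathrm{QoE}^*(T)-\mathrm{QoE}(T).$$

Here $\mathrm{QoE}^*(T)$ is the optimum over all adaptive policies that know the instance. We normalize $q_M=1$, which amounts to replacing $(\alpha_R,\alpha_V)$ by $(q_M\alpha_R,q_M^2\alpha_V)$.

Put $\rho=\alpha_R/\alpha_V$, $L=1+\rho$, and

$$f_a(u)=\rho q_au-q_a^2u(1-u),\qquad u\in[0,1].$$

This function is convex, $L$-Lipschitz, and maximal at $u=1$, but it need not be monotone. Arm $a$ has *score* $w_a=f_a(\mu_a)$ and mean quality $r_a=q_a\mu_a$. Fix an arm $*$ of maximal score $w^*$, and define

$$\Delta_a=w^*-w_a\in[0,L],\qquad\Gamma_a=r_*-r_a,\qquad\zeta_a=\Delta_a+\Gamma_a^2.$$

An instance is *regular* if $\Delta_a=0$ implies $\Gamma_a=0$. This includes every instance with a unique best arm. For a regular instance, let $B=\max_{\Delta_a>0}\Gamma_a^2/\Delta_a$ (zero if there is no such arm), and let

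$$d_a=\inf\{\mathrm{kl}(\mu_a,u):f_a(u)>w^*\},\qquad c^*=\alpha_V\sum_{a:\Delta_a>0}\frac{\zeta_a}{d_a}.\tag{1}$$

Here $\mathrm{kl}$ is the Bernoulli relative entropy, $\inf\emptyset=\infty$, and $1/\infty=0$.

As usual, we realize the process by giving each arm an independent infinite i.i.d. sequence of outcomes, of which its $s$-th play reveals the $s$-th. Let $\overline\mu_{a,s}$ be the mean of the first $s$ outcomes of arm $a$. Let $H_a(t)$ count its plays in timeslots $1,\dots,t$, and write $H_a=H_a(T)$.

## III. Algorithm Design

For a horizon $T\ge K$, LOYAL uses the sample-size scale

$$h=h(T)=\min\{T/K,\ L^2(T/K)^{2/3}\}.$$

It satisfies $h\ge1$ and

$$T/K\le h^{3/2}\le L^3T.\tag{2}$$

### A. Optimistic Estimates with a Loyalty Bonus

For $s\ge1$, define an exploration level and a *loyalty bonus* by

$$g(s)=\tfrac32\big(\log(h/s)\big)_+,\qquad b(s)=8\big(h^{-1/2}-(hs)^{-1/4}\big)_+.$$

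The first vanishes for $s\ge h$. The second vanishes for $s\le h$ and then increases toward $8/\sqrt h$. Set

$$W_a(s)=\max\{f_a(u):s\,\mathrm{kl}(\overline\mu_{a,s},u)\le g(s)\},\qquad U_a(s)=W_a(s)+Lb(s),$$

and $U_a(0)=W_a(0)=\max_uf_a(u)=f_a(1)$.

The estimate $W_a$ is a KL-UCB index [14], with a truncated exploration level in the style of MOSS [15] and kl-UCB++ [16]. The bonus is chosen so that its increase between $2s$ and $4s$ plays, of order $(hs)^{-1/4}$, eventually exceeds the estimation error, of order $s^{-1/2}$.

### B. Arm Selection with Switching Only After Failures

Call $s$ a *checkpoint* of arm $a$ if $s=0$ or the $s$-th outcome of $a$ is a failure. The index of the arm is

$$J_a(s)=\min\{U_a(j):j\le s,\ j\text{ a checkpoint of }a\}.$$

The running minimum is borrowed from Weber's prevailing charge for the Gittins index [17].

**LOYAL.** *In timeslot $t$, play an arm maximizing $J_a(H_a(t-1))$. Keep the previous arm whenever it is a maximizer.*

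There is no initial round in which every arm is tried. An arm is first played only when no index exceeds $f_a(1)$, the score that it would have if it never failed. The algorithm does not use $\alpha_C$.

## IV. Quality of Experience Regret Guarantee

We first reduce the regret to a function of the play counts. We then bound the plays of suboptimal arms (Lemmas 2–4) and of all abandoned arms (Lemma 5).

Let $\overline r=\frac1T\sum_aH_ar_a$, and define

$$\Psi=\sum_a\Delta_aH_a+\sum_aH_a(r_a-\overline r)^2=\sum_a\zeta_aH_a-\frac1T\Big(\sum_a\Gamma_aH_a\Big)^2.\tag{3}$$

The following lemma is a variant of the decompositions in [2], [3].

**Lemma 1.** *For any non-anticipating policy, with any feedback,*

$$|\mathrm{Reg}(T)-\alpha_CC(T)-\alpha_V\mathbf E\Psi|\le\alpha_V\big(\sqrt T+\tfrac12\big).$$

*On a regular instance, the left side is also at most $\alpha_V\big(\sqrt{B\,\mathbf E\Psi}+\frac B4+\frac12\big)$.*

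*Proof.* The martingale sum $S=\sum_t(G(t)-r_{A(t)})$ has $\mathbf ES=0$ and $\mathbf ES^2\le T/4$. Given the past and $A(t)=a$, the mean of $\rho G(t)-G(t)^2$ is $w_a-r_a^2$. Since $\sum_tG(t)=T\overline r+S$, expanding the variance gives, for any constant $c$,

$$\rho R(T)-V(T)=Tw^*-\mathbf E\Psi+e,\qquad e=2\mathbf E[(\overline r-c)S]+\mathbf ES^2/T.$$

By Cauchy–Schwarz, $|e|\le\sqrt{T\,\mathbf E(\overline r-c)^2}+\frac14$. Taking $c=\frac12$ gives $|e|\le\frac12\sqrt T+\frac14$. On a regular instance, $T(\overline r-r_*)^2\le\sum_a\Gamma_a^2H_a\le B\Psi$, so $c=r_*$ gives $|e|\le\sqrt{B\,\mathbf E\Psi}+\frac14$.

These estimates also hold for policies that know the instance. Always playing arm $*$ gives $\Psi=0$, $C(T)=0$, and $e\ge0$. Hence

$$0\le\mathrm{QoE}^*(T)/\alpha_V-Tw^*\le\tfrac12\sqrt T+\tfrac14.$$

On a regular instance the upper bound can be replaced by $\frac B4+\frac14$, because $\sqrt{Bz}-z\le B/4$. Subtracting the QoE of the given policy proves both claims. □

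We use three standard facts. The first is Pinsker's inequality, $\mathrm{kl}(p,u)\ge2(p-u)^2$. The second is $\mathrm{kl}(p,u)\ge\mathrm{kl}(p,v)+\mathrm{kl}(v,u)$ for $v$ between $p$ and $u$. The third is the maximal Chernoff bound, which follows from Ville's inequality for the exponential martingale:

$$\mathbf P\big(\exists j\ge s:\mathrm{kl}(\overline\mu_{a,j},\mu_a)\ge z\big)\le2e^{-sz},\qquad\mathbf P\big(\exists j\ge s:|\overline\mu_{a,j}-\mu_a|\ge x\big)\le2e^{-2sx^2}.\tag{4}$$

As in the analysis of MOSS [18, Ch. 9], we measure how far the best arm is ever underestimated. Let

$$\xi=\frac1L\Big(w^*-\inf_{s\ge0}W_*(s)\Big)_+.$$

Since the bonus is nonnegative, $J_*(s)\ge w^*-L\xi$ for all $s$.

**Lemma 2.** *For every $x>0$, $\mathbf P(\xi>x)\le h^{-3/2}x^{-5}$. Moreover, $\mathbf E\xi\le12/\sqrt h$.*

*Proof.* Suppose $W_*(s)<w^*-Lx$. Then $s\ge1$, and the confidence set defining $W_*(s)$ contains no point within distance $x$ of $\mu_*$. In particular, $|\overline\mu_{*,s}-\mu_*|>x$. Let $v$ lie between these two numbers at distance $x$ from $\mu_*$. It is outside the confidence set, so

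$$\mathrm{kl}(\overline\mu_{*,s},\mu_*)\ge\mathrm{kl}(\overline\mu_{*,s},v)+\mathrm{kl}(v,\mu_*)\ge g(s)/s+2x^2.\tag{5}$$

We have $e^{-g(s)}\le(s/h)^{3/2}$ and $s^{3/2}e^{-sx^2}\le\frac12x^{-3}$. A union bound with (4) gives

$$\mathbf P(\xi>x)\le2h^{-3/2}\sum_{s\ge1}s^{3/2}e^{-2sx^2}\le h^{-3/2}x^{-3}\sum_{s\ge1}e^{-sx^2}\le h^{-3/2}x^{-5}.$$

For the expectation, group $s$ into ranges $[k,2k)$ with $k=1,2,4,\dots$. Since $g(s)/s$ is nonincreasing, (4) bounds the probability that (5) holds somewhere in one range by

$$2e^{-g(2k)/2-2kx^2}\le2(hx^2)^{-3/4}\,y^{3/4}e^{-y},\qquad y=2kx^2.$$

Along a geometric sequence of ratio two, the terms $y^{3/4}e^{-y}$ sum to at most $3$ over $y\le1$ and at most $1$ over $y>1$. Thus $\mathbf P(\xi>x)\le\min\{1,8(hx^2)^{-3/4}\}$, whose integral over $x>0$ is $12/\sqrt h$. □

Next we bound the time needed to discard a suboptimal arm, including the wait for a failure. For $0<x\le\Delta_a/(4L)$, let $\tau_a(x)$ be the first checkpoint $s$ with $W_a(s)<w^*-2Lx$, and let

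$$d_a(x)=\inf\{\mathrm{kl}(p,u):p,u\in[0,1],\ |p-\mu_a|\le x,\ f_a(u)\ge w^*-2Lx\}.$$

Note that $x\le\frac14$.

**Lemma 3.** *We have $d_a(x)\ge2x^2$, $\lim_{x\downarrow0}d_a(x)=d_a$, and*

$$\mathbf E\tau_a(x)\le\min\Big\{\frac{3\log h}{2d_a(x)},\frac{\sqrt h}x\Big\}+\frac5{x^2}.$$

*Proof.* If $f_a(u)\ge w^*-2Lx$, then $f_a(u)-f_a(\mu_a)\ge2Lx$, and so $|u-\mu_a|\ge2x$. Pinsker's inequality gives the first claim.

Clearly $d_a(x)\le d_a$. By compactness and lower semicontinuity, the limit is at least $\inf\{\mathrm{kl}(\mu_a,u):f_a(u)\ge w^*\}$. Any $u$ in this set differs from $\mu_a$. If $u\in\{0,1\}$, its divergence is infinite. Otherwise, moving $u$ slightly away from $\mu_a$ makes $f_a(u)>w^*$, by convexity. The infimum therefore equals $d_a$.

For the last claim, if $f_a(1)<w^*-2Lx$, then $\tau_a(x)=0$. Otherwise $1-\mu_a\ge2x$. Write $\tau_a(x)$ as the sum, over checkpoints $s<\tau_a(x)$, of the distance to the next checkpoint. This distance is independent of the first $s$ outcomes and has mean $1/(1-\mu_a)$. Each $s\ge1$ is a checkpoint with probability $1-\mu_a$. The two factors cancel, giving

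$$\mathbf E\tau_a(x)\le\frac1{1-\mu_a}+\sum_{s\ge1}\mathbf P\big(W_a(s)\ge w^*-2Lx\ \big|\ s\text{ is a checkpoint}\big).\tag{6}$$

The number of $s\ge1$ with $s\,d_a(x)\le g(s)$ is at most $3\log h/(2d_a(x))$. It is also at most $\sqrt h/x$, because $g(s)\le2h/s$ and $d_a(x)\ge2x^2$.

For every other $s$, the event in (6) forces $|\overline\mu_{a,s}-\mu_a|>x$. The conditioning affects only the $s$-th outcome, which can move $\overline\mu_{a,s}$ by at most $1/s$. For $s\ge2/x$, the conditional probability is thus at most $2e^{-sx^2/2}$. The remaining terms of (6) total at most $\frac1{2x}+\frac2x+\frac4{x^2}\le\frac5{x^2}$. □

**Lemma 4.** *Let $0<x\le\Delta_a/(4L)$. Under LOYAL, $H_a\le\tau_a(x)$ whenever $\max\{\xi,8/\sqrt h\}\le x$. Moreover,*

$$\mathbf EH_a\le\frac{\log(L^3T)}{d_a(x)}+\frac{32K}{x^5}.$$

*Proof.* Under the stated condition, once arm $a$ has been played $\tau_a(x)$ times, its index stays strictly below $w^*-2Lx+Lx$. The index of arm $*$ is always at least $w^*-Lx$, so $a$ is not played again.

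If $8/\sqrt h\le x$, it follows that $\mathbf EH_a\le\mathbf E\tau_a(x)+T\,\mathbf P(\xi>x)$. Lemmas 2 and 3 with (2) give the bound. If $8/\sqrt h>x$, then $H_a\le T\le Kh^{3/2}\le512K/x^3\le32K/x^5$. □

Lemma 4 says little about nearly optimal arms, whose plays can still add variance. For these we use the loyalty bonus. Let

$$\Lambda_a=\sup\{s\ge1:J_a(s)<J_a(s-1)\},$$

with $\Lambda_a=0$ if the index never drops.

**Lemma 5.** *On every instance, $\mathbf E\Lambda_a\le68h$. Under LOYAL, every arm $a\ne A(T)$ satisfies $H_a\le\Lambda_a$.*

*Proof.* LOYAL leaves an arm only when that arm's index strictly drops. This proves the second claim.

Fix an integer $s\ge h$ and put $\theta=\frac12(hs)^{-1/4}$. Then

$$b(4s)-b(2s)=16\theta(2^{-1/4}-4^{-1/4})\ge2\theta,\qquad b(4s)\ge16\theta(1-4^{-1/4})\ge4\theta.\tag{7}$$

Suppose that $|\overline\mu_{a,j}-\mu_a|<\theta$ for all $j\ge s$. For these $j$ we have $g(j)=0$, so $W_a(j)=f_a(\overline\mu_{a,j})$ is within $L\theta$ of $w_a$. Hence

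$$U_a(k)\ge w_a-L\theta+Lb(4s)\qquad\text{for all }k\ge4s.\tag{8}$$

We claim that $J_a(2s)$ is at most the right side of (8).

- If $(s,2s]$ contains a checkpoint, then $J_a(2s)\le w_a+L\theta+Lb(2s)$, and the first part of (7) applies.
- Otherwise, all outcomes in $(s,2s]$ are successes. Then $1=2\overline\mu_{a,2s}-\overline\mu_{a,s}\le\mu_a+3\theta$. Thus $J_a(2s)\le f_a(1)\le w_a+3L\theta$, and the second part of (7) applies.

So the index does not drop at any $k\ge4s$. By (4),

$$\mathbf P(\Lambda_a\ge4s)\le2e^{-\frac12\sqrt{s/h}}.$$

This also holds for $s<h$, where the right side exceeds one. Therefore

$$\mathbf E\Lambda_a\le4\sum_{s\ge0}\mathbf P(\Lambda_a\ge4s)\le4\Big(1+\int_0^\infty2e^{-\frac12\sqrt{s/h}}\,ds\Big)=4+64h\le68h.\qquad\square$$

We can now state the main result.

**Theorem 1.** *Let $T\ge K$. For all weights, LOYAL has the following properties.*

*(a) It changes arms only immediately after a failed delivery. In particular, $C(T)=0$ on every instance.*

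*(b) On a regular instance, for every $0<x\le\min_{\Delta_a>0}\Delta_a/(4L)$,*

$$\mathrm{Reg}(T)\le\alpha_V\Big(\Phi+\sqrt{B\Phi}+\frac B4+\frac12\Big),\qquad\Phi=\sum_{a:\Delta_a>0}\zeta_a\Big(\frac{\log(L^3T)}{d_a(x)}+\frac{32K}{x^5}\Big).$$

*Consequently, $\limsup_{T\to\infty}\mathrm{Reg}(T)/\log T\le c^*$.*

*(c) On every instance,*

$$\mathrm{Reg}(T)\le400\big(\alpha_R\sqrt{KT}+\alpha_VK^{1/3}T^{2/3}\big).$$

*Proof.* (a) A success changes no index, so the current arm is kept.

(b) By (3) and Lemma 4, $\mathbf E\Psi\le\Phi$. Apply Lemma 1 and part (a). For the limit, let $T\to\infty$ and then $x\downarrow0$, using Lemma 3.

(c) Put $x_a=\Delta_a/(4L)$. Arms with $x_a<\max\{\xi,8/\sqrt h\}$ contribute at most $4LT(\xi+8/\sqrt h)$ to $\sum_a\Delta_aH_a$. By Lemma 2, this has mean at most $80LT/\sqrt h$.

Every other arm has $H_a\le\tau_a(x_a)$ by Lemma 4. When $x_a\ge8/\sqrt h$, Lemma 3 gives

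$$\Delta_a\mathbf E\tau_a(x_a)\le4L(\sqrt h+5/x_a)\le7L\sqrt h.$$

Since $Kh\le T$, we obtain

$$\mathbf E\sum_a\Delta_aH_a\le87LT/\sqrt h.\tag{9}$$

For the variance term in (3), write $Lr_a=w_a+z_a$, where $z_a=r_a+q_a^2\mu_a(1-\mu_a)\in[0,1]$. Put $c=(w^*+z_{A(T)})/L$. Since $\Delta_a\le L\le L^2$,

$$(r_a-c)^2=\frac{(z_a-z_{A(T)}-\Delta_a)^2}{L^2}\le2\Delta_a+\frac2{L^2}\mathbb 1\{a\ne A(T)\}.$$

The sum $\sum_aH_a(r_a-c)^2$ is minimized at $c=\overline r$. Thus (9) and Lemma 5 give

$$\mathbf E\Psi\le3\,\mathbf E\sum_a\Delta_aH_a+\frac2{L^2}\sum_a\mathbf E\Lambda_a\le261\frac{LT}{\sqrt h}+136\frac{Kh}{L^2}.$$

The choice of $h$ and the inequality $T\ge K$ give $Kh/L^2\le K^{1/3}T^{2/3}$ and

$$LT/\sqrt h=\max\{L\sqrt{KT},K^{1/3}T^{2/3}\}\le\rho\sqrt{KT}+K^{1/3}T^{2/3}.$$

Finally, apply Lemma 1 with $C(T)=0$ and $\sqrt T+\frac12\le2K^{1/3}T^{2/3}$. □

**Remark 1** (interpretation of the regret bound)**.** Part (b) replaces the $\widetilde O(\sqrt T)$ bound of [1] by a logarithmic one. Part (c) supplies an instance-independent bound, which allows ties, arbitrarily small gaps, and arms that never fail. Neither bound involves $\alpha_C$, so both hold when visible quality changes are forbidden outright. The next theorem shows that a policy allowed to switch freely cannot improve the constant in (b) or the order in (c).

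## V. Lower Bounds and Extensions

### A. Matching Lower Bounds

A policy, which may depend on $T$, is *consistent* if $\mathrm{Reg}(T)=o(T^\delta)$ for every $\delta>0$ on every regular instance. Part (a) below adapts the arguments of Lai and Robbins [19] and Vakili and Zhao [3]. Part (b) refines the $\Omega(T^{2/3})$ bound of [3] for this model by determining its dependence on $K$ and the weights.

**Theorem 2.** *The following hold for every $\alpha_C\ge0$.*

*(a) Every consistent policy satisfies $\liminf_{T\to\infty}\mathrm{Reg}(T)/\log T\ge c^*$ on every regular instance.*

*(b) Let $M\ge2$. There are $c_0>0$ and $t_0$, depending only on $q_1/q_M$, such that for $T\ge\max\{K,t_0\}$ every policy has an instance with*

$$\mathrm{Reg}(T)\ge c_0\big(\alpha_R\sqrt{KT}+\alpha_VK^{1/3}T^{2/3}\big).$$

In both parts we use the fact that a trajectory event contained in $\{H_a\le s_0\}$ depends on arm $a$ only through its first $\lfloor s_0\rfloor$ outcomes.

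*Proof of (a).* By Lemma 1, consistency implies $\mathbf E\Psi=o(T^\delta)$ on every regular instance. Hence $\mathbf EH_a=o(T^\delta)$ for each suboptimal arm. By (3),

$$\Psi-\sum_a\zeta_aH_a\to0\quad\text{in probability}.\tag{10}$$

Fix $\varepsilon\in(0,1)$, a suboptimal arm $a$ with $d_a<\infty$, and $u\in(0,1)$ with $f_a(u)>w^*$. Let $\mathbf P'$ be the instance in which $\mu_a$ is replaced by $u$, so that $a$ is the unique best arm. Let $s_0=\lfloor(1-\varepsilon)\log T/\mathrm{kl}(\mu_a,u)\rfloor$, and let $\ell$ be the log-likelihood ratio of the first $s_0$ outcomes of $a$. Then

$$\mathbf P(H_a\le s_0)\le\mathbf P\big(\ell>(1-\varepsilon/2)\log T\big)+T^{1-\varepsilon/2}\,\mathbf P'(H_a\le s_0).$$

The first term vanishes by the law of large numbers. The second vanishes because $\mathbf P'(H_a\le s_0)\le\mathbf E'[T-H_a]/(T-s_0)=o(T^{\delta-1})$. Taking $\mathrm{kl}(\mu_a,u)$ close to $d_a$ and using (10), we obtain

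$$\mathbf P\big(\alpha_V\Psi\ge(1-\varepsilon)c^*\log T\big)\to1\qquad\text{for every }\varepsilon>0.\tag{11}$$

Since $\Psi\ge0$, Lemma 1 completes the proof. □

*Proof of (b).* Write $\kappa=q_1\in(0,1)$.

*Step 1: an instance in which all scores are equal.* An arm with utility $q$ and mean quality $r\in[0,q]$ has score $F(q,r)=r^2+(\rho-q)r$, which is $L$-Lipschitz in $r$. Set $w_0=\rho\kappa/2$ if $\rho\ge\kappa/2$, and $w_0=-\kappa^2/32$ otherwise. For $q\in[\kappa,1]$, let $r(q)$ be the larger root of $F(q,r)=w_0$. The slope in $r$ at this root is $\phi(q)=\sqrt{(\rho-q)^2+4w_0}$. With $\eta=\kappa^2/48$, we claim that

$$\eta\le r(q)\le q-\eta,\qquad\eta L\le\phi(q)\le L.\tag{12}$$

If $\rho\ge\kappa/2$, then $F(q,0)=0<w_0\le F(q,q)/2$ and $\phi^2\ge\kappa(\rho^2+q^2)\ge\kappa^3L^2/2$. If $\rho<\kappa/2$, then $\phi^2\ge\kappa^2/8$ and $L\le3/2$, and $w_0<0$ forces $0<r(q)<q-\rho$. In both cases the root lies in $(0,q)$, and the values $F(q,0)$ and $F(q,q)$ differ from $w_0$ by at least $|w_0|\ge\eta L$. The Lipschitz bound now gives (12).

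Implicit differentiation yields $r'(q)=r(q)/\phi(q)\ge\eta/L$. At least half of the arms have utilities on one side of $(1+\kappa)/2$. Call this set $\mathcal A$, and choose an arm $o$ whose utility is at the opposite end of $[\kappa,1]$. With $\gamma=\eta(1-\kappa)/4$,

$$|r(q_a)-r(q_o)|\ge2\gamma/L\qquad(a\in\mathcal A).$$

*Step 2: perturbations.* Let $0<\varepsilon\le\eta\gamma$. In instance $\mathbf P$, give each arm $a\neq o$ mean quality $r(q_a)$, and raise that of $o$ from $r(q_o)$ until its score is $w_0+L\varepsilon$. For $a\in\mathcal A$, obtain $\mathbf P_a$ by also raising the score of $a$ to $w_0+2L\varepsilon$.

By (12) and convexity, these changes increase the mean qualities by at most $\varepsilon/\eta$ and $2\varepsilon/\eta\le\eta/2$, respectively. All success probabilities stay in $[\eta,1-\eta/2]$. Since $\mathrm{kl}(p,u)\le(p-u)^2/(u(1-u))$, one outcome of $a$ has divergence at most $D\varepsilon^2$ between $\mathbf P$ and $\mathbf P_a$, where $D$ depends only on $\kappa$.

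We use two choices of parameters:

$$\text{(i)}\ \ \varepsilon=\eta\gamma\sqrt{K/T},\ \ \lambda=L\varepsilon;\qquad\text{(ii)}\ \ \varepsilon=\frac{\eta\gamma}L(K/T)^{1/3},\ \ \lambda=\frac{\gamma^2}{2L^2}.$$

For either choice, under $\mathbf P$,

$$\Psi\ge\lambda\sum_{a\in\mathcal A}H_a\qquad\text{on }\{H_o\ge T/2\}.\tag{13}$$

For (i), this follows from $\Delta_a=L\varepsilon$. For (ii), it follows from $|r_a-r_o|\ge\gamma/L$ and the identity

$$\sum_aH_a(r_a-\overline r)^2=\frac1T\sum_{\{a,a'\}}H_aH_{a'}(r_a-r_{a'})^2,$$

where the last sum is over unordered pairs.

*Step 3: change of measure.* Put $s_0=1/(8D\varepsilon^2)$. Suppose that $\mathbf E\Psi<\frac18\min\{L\varepsilon T,\lambda Ks_0\}$ in all these instances.

Under $\mathbf P$ we have $\Psi\ge L\varepsilon(T-H_o)$, so $\mathbf P(H_o<T/2)\le\frac14$. By (13), some $a\in\mathcal A$ has $\mathbf E[H_a\mathbb 1\{H_o\ge T/2\}]\le s_0/4$. Hence the event $\mathcal E=\{H_o\ge T/2,\ H_a\le s_0\}$ has $\mathbf P(\mathcal E)\ge\frac12$. Pinsker's inequality gives

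$$\mathbf P_a(\mathcal E)\ge\tfrac12-\sqrt{s_0D\varepsilon^2/2}=\tfrac14.$$

Under $\mathbf P_a$, arm $o$ has gap $L\varepsilon$. So $\mathbf E_a\Psi\ge L\varepsilon T/8$, a contradiction.

Up to factors depending only on $\kappa$, both $L\varepsilon T$ and $\lambda Ks_0$ equal $L\sqrt{KT}$ for choice (i) and $K^{1/3}T^{2/3}$ for choice (ii). Take the better choice and apply Lemma 1. Its error term $\sqrt T+\frac12$ is absorbed for $T\ge t_0$. □

### B. Unknown Horizon

Fix $\beta>1$, and put $T_0=0$ and $T_k=K\exp(\beta^k)$ for $k\ge1$. *Horizon-free LOYAL* uses $h=h(T_k)$ during epoch $k$, which consists of the timeslots in $(T_{k-1},T_k]$. At the start of each epoch it recomputes the indices from all past outcomes. Schedules of this kind are standard [11], [20].

**Theorem 3.** *(a) Horizon-free LOYAL satisfies $C(T)\le\log\log T/\log\beta$ on every instance for $T\ge3$, and $\limsup\mathrm{Reg}(T)/\log T\le\beta c^*$ on every regular instance. With $T_k=K\exp(e^{\sqrt k})$ instead, these bounds become $(\log\log T)^2$ and $c^*$.*

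*(b) Let $M\ge2$. Consider the instance with $\mu_a=1$ at the lowest quality level and $\mu_a=q_1/2$ at all others. If a consistent policy does not depend on $T$ and has $\limsup\mathrm{Reg}(T)/\log T\le\beta c^*$ on this instance, then*

$$\liminf_{T\to\infty}\frac{C(T)}{\log\log T}\ge\frac{q_1}{8\log\beta}.$$

*Proof.* (a) Let $k(T)$ be the epoch containing $T$. A paid switch can occur only at an epoch boundary, so $C(T)\le k(T)-1$. This gives both switching bounds.

Fix a suboptimal arm $a$ and $0<x\le\Delta_a/(4L)$. Use a superscript $(k)$ for quantities computed with $h(T_k)$, and choose $k_0$ with $8/\sqrt{h(T_{k_0})}\le x$. Since $W_a(s)$ is nondecreasing in $h$, the time $\tau_a^{(k)}(x)$ is nondecreasing in $k$.

In an epoch $k\ge k_0$ with $\xi^{(k)}\le x$, the proof of Lemma 4 shows that $a$ is played only while its count is below $\tau_a^{(k)}(x)$. Therefore

$$H_a\le T_{k_0}+\tau_a^{(k(T))}(x)+\sum_{k=1}^{k(T)}T_k\mathbb 1\{\xi^{(k)}>x\}.$$

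Lemmas 2 and 3 with (2) give $\mathbf EH_a\le\log T_{k(T)}/d_a(x)+O(k(T))$. For both schedules $k(T)=o(\log T)$, and $\limsup\log T_{k(T)}/\log T$ is at most $\beta$ and $1$, respectively. Apply (3) and Lemma 1, and let $x\downarrow0$.

(b) The optimal arms are exactly those of the lowest quality. The instance is regular, and $c^*>0$ because $f_a(1)>w^*$ for every other arm.

Let $Q_T=\alpha_V\Psi/(c^*\log T)$, evaluated at time $T$. By (11), $\mathbf P(Q_T\ge1-\varepsilon)\to1$ for every $\varepsilon>0$. By Lemma 1, $\limsup\mathbf EQ_T\le\beta$.

Put $\nu=2\beta-1$ and $T'=\lceil T^\nu\rceil$. Let $\mathcal E_T$ be the event that no suboptimal arm is played in $(T,T']$. On $\mathcal E_T$, the sum $\sum_a\zeta_aH_a(\cdot)$ is the same at $T$ and $T'$. By (11) at $T'$ and (10), we have $Q_T\ge(1-\varepsilon)\nu$ on $\mathcal E_T$, outside an event of vanishing probability. Thus

$$\mathbf EQ_T\ge(1-\varepsilon)\big(1+(\nu-1)\mathbf P(\mathcal E_T)\big)-o(1).$$

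Letting $\varepsilon\downarrow0$ gives $\limsup\mathbf P(\mathcal E_T)\le\frac12$.

By consistency, an optimal arm is played in $(T/2,T]$ with probability tending to one. So, with probability at least $\frac12-o(1)$, the window $(T/2,T']$ contains a move from the lowest quality to a higher one. The earlier frame is surely delivered, and the later one is delivered with probability $q_1/2$, independently of the past. Each window thus contributes at least $q_1/4-o(1)$ to the switching cost.

Iterating $T\mapsto2\lceil T^\nu\rceil$ produces disjoint windows, of which $(1+o(1))\log\log T/\log\nu$ end by time $T$. The claim follows from $\nu\le\beta^2$. □

Thus the bound of [1] improves to the optimal $(c^*+o(1))\log T$ without knowledge of the horizon. That knowledge is necessary for combining logarithmic regret with zero switching cost.

### C. Separate Prediction and Transmission Feedback

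We now adopt the hybrid feedback of [9]. The server observes $X_n(t)$ for every $n$, together with $Y_{A(t)}(t)$. As in [9], the transmission outcomes are independent of the prediction outcomes. Write $p_n=\mathbf EX_n(t)$ and $y_a=\mathbf EY_a(t)$. For $a=(m,n)$, put $\tilde f_a(u)=f_a(p_nu)$, and define

$$\tilde d_a=\inf\{\mathrm{kl}(y_a,u):\tilde f_a(u)>w^*\},\qquad\tilde c=\alpha_V\sum_{a:\Delta_a>0}\frac{\zeta_a}{\tilde d_a}.$$

Data processing gives $\mathrm{kl}(p_ny_a,p_nu)\le\mathrm{kl}(y_a,u)$, so $\tilde c\le c^*$. An arm drops out of the sum if no transmission probability could make it the best.

*Two-phase LOYAL* first runs LOYAL with horizon $t_1=K+\lceil\log^2T\rceil$ and records the empirical prediction rates $\overline p_n$. Using plain empirical rates for this signal follows [9]. It then restarts with $h=h(T)$. In the definition of $W_a$, including $W_a(0)=\max_uf_a(u)$, it replaces $f_a(u)$ by $f_a(\overline p_nu)$ and uses the mean of the transmission outcomes in place of $\overline\mu_{a,s}$. The positive checkpoints remain the failed deliveries.

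**Theorem 4.** *Under hybrid feedback, two-phase LOYAL has $C(T)\le1$ on every instance and $\mathrm{Reg}(T)=(\tilde c+o(1))\log T$ on every regular instance. Every consistent policy has $\liminf\mathrm{Reg}(T)/\log T\ge\tilde c$ on every regular instance.*

*Proof.* For the lower bound, repeat the proof of Theorem 2(a), changing only $y_a$ to a value $u$ with $\tilde f_a(u)>w^*$. The prediction outcomes have the same law in both instances. The likelihood ratio therefore involves only the transmission outcomes of $a$, and $\tilde d_a$ replaces $d_a$.

For the upper bound, only the restart can cause a paid switch. By Lemma 4, the first phase plays each suboptimal arm $O(\log\log T)$ times in expectation.

For the second phase, fix a suboptimal arm $a$ and $0<x\le\Delta_a/(4L)$. Define ideal quantities $W_a$, $\xi$, $\tau_a(x)$, and $\tilde d_a(x)$ using $(\tilde f_a,y_a)$ in place of $(f_a,\mu_a)$. The function $\tilde f_a$ is convex and $L$-Lipschitz, with $\tilde f_a(y_a)=w_a$. Hence Lemma 2 and the first two claims of Lemma 3 hold with the same proofs.

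If $\mu_a<1$, then (6) and the estimate of its sum also hold unchanged, and $1/(1-\mu_a)$ is a constant. If $\mu_a=1$, then $p_n=1$ and $W_a(0)=w_a$, so $\tau_a(x)=0$. In both cases,

$$\mathbf E\tau_a(x)\le\log T/\tilde d_a(x)+O(1).$$

Take $T$ large enough that $8/\sqrt h\le x$. Consider the event that $\xi\le x/4$ and $\max_n|\overline p_n-p_n|\le x/4$. By Lemma 2 and (4), it fails with probability $O(1/T)$. On this event, the computed indices are within $Lx/4$ of the ideal ones. The computed index of $*$ is then always at least $w^*-Lx/2$, while that of $a$ is below $w^*-3Lx/4$ after $\tau_a(x)$ plays. Hence

$$\mathbf EH_a\le\log T/\tilde d_a(x)+O(\log\log T).$$

Apply (3) and Lemma 1, and let $x\downarrow0$. □

## VI. Concluding Remarks and Future Work

We determined the optimal QoE regret in the model of [1]: its exact logarithmic constant on regular instances, and its worst-case order in the horizon, the number of arms, and the three weights. With a known horizon, one policy attains both without any quality change between consecutively delivered frames.

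The results are theoretical and rely on i.i.d. outcomes. We have not optimized the numerical constants or evaluated LOYAL on traces, and the worst-case guarantee is proved only for the known-horizon algorithm of Section III. We leave open the sharp dependence of the minimax regret on the utilities, and whether the single paid switch in Theorem 4 can be avoided.
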